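# Rigidity of Functional Canonical Analysis for Stationary Stochastic Processes

Claude

*Autonomous unpublished manuscript*

He, Müller and Wang gave a condition under which two random curves have square integrable canonical weight functions. We determine what this condition means for mean square continuous pairs on $[0,T]$ that are jointly stationary, or start at zero and have jointly stationary increments. It forces the canonical decomposition to be a series of sinusoids (integrated sinusoids in the second case). If the processes are correlated on $[0,T]$ and their mean square moduli of continuity $\gamma$ satisfy $\int_0^1(h\gamma(h))^{-1/2}dh=\infty$, the condition holds if and only if both spectra are discrete and an explicit series converges. This integral test is exact. For almost every $T$, the same equivalence holds without it. We also treat individual weight functions. Unless both spectra are discrete, no canonical pair has them, for almost every $T$ at which the cross-correlation operator is Hilbert-Schmidt.

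*Key words:* Canonical correlation, canonical decomposition, coherence, functional data analysis, stationary increments, weight function

## 1. Introduction

Many samples of curves are records, over a finite period, of phenomena that do not depend on the origin of time. When two such curves are observed together, canonical analysis describes their dependence through pairs of maximally correlated linear functionals. These functionals are usually written as integrals of the curves against weight functions, and the weight functions are then estimated and interpreted.

Canonical analysis of stationary series goes back to Hannan (1961) and Brillinger (1975). When the whole time axis is available, it can be carried out one frequency at a time. Yaglom (1965) and Jewell and Bloomfield (1983) studied the canonical correlations between past and future. For curves on an interval, Leurgans, Moyeed and Silverman (1993) showed that sample versions must be regularized. He, Müller and Wang (2003), cited below as HMW, gave a sufficient condition for the weight functions to exist, and derived a canonical decomposition of the two processes. Yamamoto and Terada (2026) extended both results to several processes.

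Weight functions need not exist. HMW constructed an example, and Eubank and Hsing (2008) defined canonical variables without them. In prediction and estimation with rational spectral densities, optimal functionals typically contain delta functions at the ends of the interval (Zadeh and Ragazzini, 1950; Hájek, 1962). Related limitations of square integrable regression kernels are discussed by Kneip and Liebl (2020) and Berrendero, Cholaquidis and Cuevas (2020). These works do not determine which stationary pairs are covered by the theory of HMW. Its condition involves the unknown eigenfunctions of two covariance operators, and it looks as if a sufficiently smooth cross-covariance would ensure it.

We show that for stationary pairs it is instead a periodicity condition. It forces every canonical component to be a sinusoid on the interval. If the processes are correlated and not too rough, it forces both of them to be trigonometric series on the whole line, and the canonical correlations are then the coherences. We find the exact degree of roughness at which this conclusion breaks down. We also show, for compact or Hilbert-Schmidt cross-correlation and under the provisos of Theorem 4.3, that the obstruction applies to each canonical pair separately. In those situations no weaker sufficient condition can remove it.

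The idea is to translate a canonical pair by a small amount $h$. The result is almost a canonical pair for the original interval, with an error that is a product of two boundary terms. When this product is $o(h)$, the canonical eigenspace is closed under differentiation. The argument has antecedents in the boundary formula of Rellich (1940) for eigenvalues, in the trigonometric structure of singular Toeplitz matrices (Pisarenko, 1973), and in Krein's theory of prediction from a finite segment (Dym and McKean, 1976). Our sharpness example uses an orthogonality relation of de Branges (1968) and Clark (1972), which we reprove in the form needed.

Section 2 contains definitions. Section 3 treats the canonical decomposition, and Section 4 the existence of weight functions, with examples. Proofs are in Section 5, and standard facts are listed in an appendix.

## 2. Canonical correlation for stationary processes

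Throughout, $X$ and $Y$ are real, centered, mean square continuous processes on $\mathbb R$, and one of the following holds.

* **Case S.** They are jointly weakly stationary. We put $e_\omega(t)=e^{i\omega t}$.
* **Case I.** They have jointly weakly stationary increments and $X(0)=Y(0)=0$. We put $e_\omega(t)=\int_0^te^{i\omega s}ds$.

In both cases (Yaglom, 1987),
$$X(t)=\int e_\omega(t)\,Z_X(d\omega),\qquad Y(t)=\int e_\omega(t)\,Z_Y(d\omega),$$
where $Z_X,Z_Y$ are jointly orthogonal random measures with spectral measures $F_X,F_Y$ and cross-spectral measure $F_{XY}$. We say that $X$ has *discrete spectrum* if $F_X$ is concentrated on a set with no finite accumulation point. Its mean square modulus of continuity is
$$\gamma_X(h)=\sup_{0\le s\le h}E|X(s)-X(0)|^2 .$$

Let $H$ and $G$ be the closed complex linear spans of $X(t)$ and $Y(t)$, $0\le t\le T$, with projections $P_H,P_G$. The processes are *correlated on* $[0,T]$ if $H$ and $G$ are not orthogonal. Let $\xi_i,\zeta_j$ be their Karhunen-Loève scores on $[0,T]$, with variances $\lambda_{Xi},\lambda_{Yj}>0$. The *cross-correlation operator* is $R=P_H|_G$. Its matrix in the standardized scores is $(\operatorname{Corr}(\xi_i,\zeta_j))$, as in HMW.

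A *canonical pair* with canonical correlation $\rho>0$ consists of unit vectors $U\in H$, $V\in G$ such that
$$P_HV=\rho U,\qquad P_GU=\rho V .$$
It *has weight functions* if $U=\int_0^TuX$ and $V=\int_0^TvY$ for some $u,v\in L_2[0,T]$. For compact $R$, we write $\rho_1(T)\ge\rho_2(T)\ge\dots$ for its singular values. These are nondecreasing in $T$. The operator $R$ is Hilbert-Schmidt when
$$\sum_{i,j}\operatorname{Corr}^2(\xi_i,\zeta_j)<\infty. \tag{1}$$
The following stronger requirement is Condition 4.5 of HMW.

**Condition 2.1** On $[0,T]$,
$$\sum_{i,j}\operatorname{Corr}^2(\xi_i,\zeta_j)\,(\lambda_{Xi}^{-1}+\lambda_{Yj}^{-1})<\infty .$$

The least squared norm of a weight function for $U\in H$ is $\sum_i|\langle U,\xi_i\rangle|^2/\lambda_{Xi}^2$, which is infinite when there is none. Hence, whenever $R=\sum_k\rho_k\langle\cdot,V_k\rangle U_k$ with orthonormal systems $(U_k)$ and $(V_k)$, the series in Condition 2.1 equals
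$$\sum_k\rho_k^2\,(\|u_k\|^2+\|v_k\|^2), \tag{2}$$
where $u_k,v_k$ are the weight functions of least norm. In particular, the condition implies that every canonical pair has weight functions.

## 3. Canonical decomposition for stationary pairs

The canonical decomposition of HMW (Theorem 5.1) extracts from $X(t)$ its projection $X_{c,\infty}(t)$ on the closed span of the $U_k$, and likewise $Y_{c,\infty}(t)$ from $Y(t)$. These two processes carry all of the cross-covariance. The following result holds for every $T$, with no further assumption on smoothness or spectra.

**Theorem 3.1** *Assume Condition 2.1. Then the complex canonical pairs can be chosen so that, for real frequencies $\omega_k$, constants $\alpha_k,\beta_k$ and $s,t\in[0,T]$,*
$$X_{c,\infty}(t)=\sum_k\alpha_kU_k\,e_{\omega_k}(t),\qquad Y_{c,\infty}(t)=\sum_k\beta_kV_k\,e_{\omega_k}(t),$$
$$E[X(s)Y(t)]=\sum_k\rho_k\,\alpha_k\bar\beta_k\,e_{\omega_k}(s)\overline{e_{\omega_k}(t)} .$$

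The theorem concerns the interval only. It does not say that the $\omega_k$ are atoms of the spectra. Whether they must be depends on the roughness of the processes.

## 4. Existence of canonical weight functions

The relevant requirement on a modulus $\gamma$ is
$$\int_0^1\frac{dh}{\sqrt{h\,\gamma(h)}}=\infty. \tag{3}$$
It holds if $\gamma(h)=O(h)$, and even if $\gamma(h)=O(h\log^2h)$.

When both spectra are discrete, define the coherence at a common atom by
$$\kappa(\omega)=\frac{|F_{XY}\{\omega\}|}{(F_X\{\omega\}F_Y\{\omega\})^{1/2}},$$
and put $\kappa=0$ elsewhere. Let $d_X(\omega)$ be the distance in $L_2[0,T]$ from $e_\omega$ to the span of the $e_x$, where $x$ runs through the other atoms of $F_X$. Define $d_Y(\omega)$ similarly.

**Theorem 4.1** *Let $X$ and $Y$ be correlated on $[0,T]$.*

(a) *If $\gamma_X$ satisfies (3) and Condition 2.1 holds, then $X$ has discrete spectrum.*

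(b) *If $\gamma_X$ and $\gamma_Y$ satisfy (3), then Condition 2.1 holds if and only if both spectra are discrete and, with $1/0=\infty$,*
$$\sum_{\omega:\,\kappa(\omega)>0}\kappa(\omega)^2\left(\frac1{F_X\{\omega\}\,d_X(\omega)^2}+\frac1{F_Y\{\omega\}\,d_Y(\omega)^2}\right)<\infty. \tag{4}$$
*In that case the nonzero canonical correlations are the nonzero coherences.*

(c) *Without (3), the conclusions of (b) hold for every $T$ outside a Lebesgue null set that depends on the pair.*

The test (3) cannot be weakened.

**Theorem 4.2** *Let $\psi$ be positive and nondecreasing on $(0,1]$, with $\int_0^1(h\psi(h))^{-1/2}dh<\infty$. There is a jointly stationary Gaussian pair, with everywhere positive spectral densities and $\gamma_X=\gamma_Y=O(\psi)$, that has exactly one nonzero canonical correlation on $[0,2\pi]$ and satisfies Condition 2.1 there.*

Condition 2.1 is only sufficient for weight functions to exist. The next theorem addresses existence itself.

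**Theorem 4.3** *Suppose that at least one of $X,Y$ does not have discrete spectrum.*

(a) *Let $\gamma_X(h)+\gamma_Y(h)=O(h)$. For every $T$ at which $R$ is compact, no canonical pair with a simple canonical correlation has weight functions. For all but countably many such $T$, no canonical pair has weight functions.*

(b) *With no assumption on $\gamma_X,\gamma_Y$, for almost every $T$ at which (1) holds, no canonical pair has weight functions.*

The proof also shows that longer observation strictly increases the canonical correlations.

**Theorem 4.4** *If $F_{XY}$ has no atoms, then $\rho_k'(T)>0$ for almost every $T$ at which (1) holds and $\rho_k(T)>0$.*

For processes rougher than those in Theorem 4.3(a), we do not characterize the exceptional $T$ at which a single pair has weight functions.

**Example 4.5** In Case S, let both processes have period $T$. Then $d_X=d_Y=\sqrt T$, and (4) becomes
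$$\sum_\omega\kappa(\omega)^2\,(F_X\{\omega\}^{-1}+F_Y\{\omega\}^{-1})<\infty .$$
This is the situation of Example 4.3 of HMW, with the Fourier basis.

**Example 4.6** Let $X$ be an Ornstein-Uhlenbeck process, a Matérn process of order at least $1/2$, or a fractional Brownian motion with Hurst index in $[1/2,1)$. By Theorem 4.1(a), Condition 2.1 fails for every partner $Y$ as in Section 2, on every interval $[0,T]$ on which the two are correlated. This is so however smooth the cross-covariance is.

**Example 4.7** The exception for multiple correlations in Theorem 4.3(a) is needed. Let $X$ and $Y$ have covariance $e^{-|t|}$ and cross-covariance $\varepsilon\chi(t)\cos t$, where $\chi$ is even, smooth, compactly supported and equal to $1$ on $[-2\pi,2\pi]$. For small $\varepsilon>0$ the spectral density matrix is positive definite. For $T\le2\pi$, the operator $R$ has rank two.

Take $T=\pi/2$ and $u(t)=\cos(t-\pi/4)$. Then
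$$\int_0^Te^{-|t-s|}u(s)\,ds=u(t),\qquad \int_0^T\cos(t-s)u(s)\,ds=\|u\|^2u(t).$$
So $\int uX$ and $\int uY$, once normalized, form a canonical pair. By the theorem, the two canonical correlations coincide at this $T$.

## 5. Auxiliary results and proofs

Let $\mathcal L$ be the complex Hilbert space spanned by all $X(t),Y(t)$, $t\in\mathbb R$. Let $W_h$ be the strongly continuous unitary group that multiplies $Z_X(d\omega)$ and $Z_Y(d\omega)$ by $e^{i\omega h}$. It acts componentwise on $\mathcal L\oplus\mathcal L$ and commutes with $J(f_1,f_2)=(f_2,f_1)$. Call $f$ *periodic* if, for some real $\omega$, $W_hf=e^{i\omega h}f$ for all $h$.

For $\varphi\in C_c^\infty(\mathbb R)$, put $X[\varphi]=\int\varphi X$ in Case S and $X[\varphi]=-\int\varphi'X$ in Case I. Then $W_hX[\varphi]=X[\varphi(\cdot-h)]$. Let $H(a,b)$ be the closure of $\{X[\varphi]:\varphi\in C_c^\infty(a,b)\}$, and define $G(a,b)$ likewise. By mean square continuity, $H(0,b)$ is the closed span of $X(t)$, $0\le t\le b$.

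Let $P$, $P^+$ and $P^-$ be the projections on $H(a,b)\oplus G(a,b)$ for the intervals $(0,T)$, $(0,T-h)$ and $(h,T)$, respectively. Put
$$D^\pm=P-P^\pm,\qquad C=PJP,\qquad C^\pm=P^\pm JP^\pm,\qquad \eta_h=\|C-C^+\|+\|C-C^-\| .$$
Then $W_hP^+=P^-W_h$, so $C^+$ and $C^-$ are unitarily equivalent. Moreover $\|CD^\pm\|\le\|C-C^\pm\|$, and $D^\pm\to0$ strongly as $h\downarrow0$.

Canonical pairs correspond to unit eigenvectors $(U,V)/\sqrt2$ of $C$ with eigenvalue $\rho$. If $R$ is compact, the nonzero eigenvalues of $C$ are the nonzero $\pm\rho_k(T)$, and $\eta_h\to0$. Under (1), put $\Lambda(T)=\|C\|_{HS}^2$. Splitting $C$ into blocks gives
$$\|C-C^\pm\|_{HS}^2=\Lambda(T)-\Lambda(T-h)\le2\|D^+C\|_{HS}^2 . \tag{5}$$
Since $W_h$ is unitary, all $f,g\in\operatorname{ran}P$ satisfy
$$\langle W_hP^+g,W_hP^+f\rangle-\langle P^-g,P^-f\rangle=\langle D^-g,D^-f\rangle-\langle D^+g,D^+f\rangle. \tag{6}$$

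The *profile* of $f=(f_1,f_2)$ is the $\mathbb C^2$-valued distribution
$$\ell_f:\ \varphi\mapsto\big(E(f_1X[\varphi]),\,E(f_2Y[\varphi])\big).$$
In Case S it is the function $(E[f_1X(t)],E[f_2Y(t)])$, and in Case I it is the derivative of that function. We have $\ell_{W_hf}=\ell_f(\cdot-h)$. The restriction of $\ell_f$ to $(a,b)$ and the projection of $f$ on $H(a,b)\oplus G(a,b)$ determine each other.

We say that $f\in\operatorname{ran}P$ has *exponent* $\nu\in\mathbb C$ if $\ell_f(t)=ce^{-\nu t}$ on $(0,T)$ for some $c\in\mathbb C^2$. Comparing profiles on $(h,T)$ then gives
$$W_hP^+f=e^{\nu h}P^-f. \tag{7}$$
In particular, $\|D^+f\|=\|D^-f\|$ when $\nu$ is imaginary.

**Lemma 5.1** *If $U=\int_0^TuX$ with $u\in L_2[0,T]$, then*
$$\operatorname{dist}(U,H(0,T-h))\le a(h)\sqrt{h\gamma_X(h)},$$
*where $a(h)\le\|u\|$, $a(h)\to0$, and $\sum_{n:\,2^{-n}<T}a(2^{-n})^2<\infty$.*

*Proof.* Subtracting $\int_{T-h}^Tu(t)(X(t)-X(T-h))\,dt$ from $U$ leaves an element of $H(0,T-h)$. So we may take $a(h)=h^{-1/2}\int_{T-h}^T|u|$. The first two properties follow from the Cauchy-Schwarz inequality. If $s_l$ is the $L_2$ norm of $u$ on $(T-2^{-l},T-2^{-l-1})$, then $a(2^{-n})\le\sum_{l\ge n}2^{-(l-n)/2}s_l$. This is square summable by Young's inequality. ◇

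In the next lemma and later, $N$ is the eigenspace of $C$ for an eigenvalue $\rho>0$, and
$$\delta_h=\max\{\|D^+z\|+\|D^-z\|:\ z\in N,\ \|z\|=1\}.$$
Since $\rho D^\pm z=D^\pm Cz$, we have $\delta_h\le\eta_h/\rho$.

**Lemma 5.2** *Let $R$ be compact. If $\delta_h\eta_h=o(h)$ along a sequence $h\downarrow0$, then $N$ has an orthonormal basis of vectors with imaginary exponents.*

*Proof.* All limits are taken along the sequence or its subsequences. For a unit vector $z\in N$, put $d^\pm=D^\pm z$ and
$$\Delta z=W_hP^+z-P^-z .$$
From $P(J-\rho)z=0$ we obtain
$$P^-(C-\rho)W_hP^+z=W_hP^+(J-\rho)P^+z=-W_hP^+Cd^+ .$$
Since $W_hP^+z=z-d^-+\Delta z$ lies in $\operatorname{ran}P^-$,
$$D^-(C-\rho)W_hP^+z=\rho d^--D^-Cd^-+D^-C\Delta z .$$
Add these equations and subtract $(C-\rho)P^-z=\rho d^--Cd^-$. The terms $\rho d^-$ cancel, leaving
$$(C-\rho)\Delta z=-W_hP^+Cd^++P^-Cd^-+D^-C\Delta z .$$
The right side has norm at most $\eta_h\delta_h+\eta_h\|\Delta z\|$. As $C-\rho$ is bounded below on $N^\perp$,
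$$\operatorname{dist}(\Delta z,N)=o(h)+o(\|\Delta z\|). \tag{8}$$
On $(h,T)$, the profile of $\Delta z$ is $\ell_z(\cdot-h)-\ell_z$. Therefore
$$h^{-1}\ell_{\Delta z}\to-\ell_z'\quad\text{as distributions on }(0,T). \tag{9}$$

Suppose that $\|\Delta z\|/h\to\infty$ along a subsequence. By (8) and $\dim N<\infty$, a further subsequence of $\Delta z/\|\Delta z\|$ converges to a unit vector in $N$. By (9), its profile vanishes on $(0,T)$, which is impossible. Hence $\|\Delta z\|=O(h)$.

Using (8) again for a basis of $N$, we can pass to a subsequence along which $h^{-1}\Delta$ converges on $N$ to a linear map $A:N\to N$. By (9), $\ell_{Az}=-\ell_z'$ on $(0,T)$. For $z,\tilde z\in N$, identity (6) gives
$$\langle\Delta z,P^-\tilde z\rangle+\langle P^-z,\Delta\tilde z\rangle+\langle\Delta z,\Delta\tilde z\rangle=O(\delta_h^2)=o(h).$$
Thus $A^*=-A$. So $N$ has an orthonormal basis of vectors with $Az=i\omega z$, $\omega$ real. For these, $\ell_z'=-i\omega\ell_z$ on $(0,T)$. ◇

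**Proof of Theorem 3.1** By Lemma 5.1 and (2),
$$\|D^+C\|_{HS}^2\le h\,(\gamma_X(h)+\gamma_Y(h))\sum_k\rho_k^2(\|u_k\|^2+\|v_k\|^2)=o(h).$$
By (5), $\eta_h^2=o(h)$, so Lemma 5.2 applies to every positive eigenvalue. Write the resulting basis vectors as $(U_k,V_k)/\sqrt2$, with exponents $i\omega_k$. The canonical equations show that $(U_k)$ and $(V_k)$ are orthonormal. Conjugating the profiles, and integrating them in Case I, gives
$$\langle X(t),U_k\rangle=\alpha_ke_{\omega_k}(t),\qquad\langle Y(t),V_k\rangle=\beta_ke_{\omega_k}(t).$$
The two expansions follow. The covariance formula follows from $P_GX(s)=\sum_k\rho_k\langle X(s),U_k\rangle V_k$. ◇

We next determine when a vector with an imaginary exponent is periodic.

**Lemma 5.3** *Let $f$ have exponent $i\omega$, $\omega$ real, and suppose that $f$ is not periodic. Then there are a vector $g$ with a positive rational exponent and a constant $\theta\ne0$ such that, as $h\downarrow0$,*
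$$\langle D^-g,D^-f\rangle-\langle D^+g,D^+f\rangle=\theta h+o(h). \tag{10}$$

*Proof.* For $\lambda>0$, let
$$g=P\int_0^\infty e^{-\lambda s}W_sf\,ds-\frac f{\lambda-i\omega}.$$
On $(0,T)$, the profiles of both terms solve $\ell'+\lambda\ell=\ell_f$. Hence $g$ has exponent $\lambda$. Moreover,
$$\langle g,f\rangle=\int_0^\infty e^{-\lambda s}\big(\langle W_sf,f\rangle-e^{i\omega s}\|f\|^2\big)\,ds .$$
If this vanished for all rational $\lambda>0$, uniqueness of Laplace transforms would give $\langle W_sf,f\rangle=e^{i\omega s}\|f\|^2$, and $f$ would be periodic. Choose a rational $\lambda$ with $\langle g,f\rangle\ne0$. By (7), the left side of (6) is $(e^{(\lambda-i\omega)h}-1)\langle P^-g,P^-f\rangle$. This gives (10) with $\theta=(\lambda-i\omega)\langle g,f\rangle$. ◇

**Lemma 5.4** *If $\gamma_X$ satisfies (3), $U$ has a weight function, and $f=(U,0)$ has an imaginary exponent, then $U$ is periodic.*

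*Proof.* Suppose not, and take $g$ from Lemma 5.3. Let $h_n=2^{-n}$, and let $E_n^\pm$ be the difference of the projections $D^\pm$ at $h_n$ and $h_{n+1}$. For each sign, these are mutually orthogonal projections. So $q_n=\|E_n^+g\|+\|E_n^-g\|$ is square summable.

Subtract (10) at $h_{n+1}$ from (10) at $h_n$. Using $\|D^-f\|=\|D^+f\|$ and Lemma 5.1, we get, for large $n$,
$$|\theta|h_n/4\le q_n\,a(h_n)\sqrt{h_n\gamma_X(h_n)} .$$
The sequence $q_na(h_n)$ is summable, and hence so is $(h_n/\gamma_X(h_n))^{1/2}$, for large $n$. This last quantity bounds the integral in (3) over $[h_n,2h_n]$, a contradiction. ◇

**Lemma 5.5** *Let $U\in H$ be nonzero and have a weight function.*

(a) *If $U$ is a finite sum of periodic elements, then $X$ has discrete spectrum.*

(b) *If $U$ is periodic, then $H$ is the closed span of the variables $Z_X\{x\}$, where $x$ runs through all atoms of $F_X$.*

*Proof.* We have $U=\int\Phi\,dZ_X$, where
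$$\Phi(z)=\int_0^Tu(t)e_z(t)\,dt=\int_0^Tw(t)e^{izt}\,dt .$$
Here $w=u$ in Case S and $w(t)=\int_t^Tu$ in Case I. The function $\Phi$ is entire and not identically zero. In (a), the measure $|\Phi|^2dF_X$ has finite support. Outside this finite set, $F_X$ is carried by the zeros of $\Phi$, which proves (a).

If $\Phi(x)=0$, integration by parts shows that $\Phi(z)/(z-x)$ is the transform of
$$ie^{-ixt}\int_t^Tw(s)e^{ixs}\,ds .$$
This function has a square integrable derivative and vanishes at $T$. So, in both cases, $\Phi(z)/(z-x)$ again comes from a weight function.

In (b), let $\omega$ be the frequency of $U$. Any other atom $x$ is a zero of $\Phi$, say of order $m$. The function
$$\frac{(z-\omega)\Phi(z)}{(z-x)^m}=\frac{\Phi(z)}{(z-x)^{m-1}}+(x-\omega)\frac{\Phi(z)}{(z-x)^m}$$
comes from a weight function and vanishes at every atom except $x$. Thus $Z_X\{x\}\in H$. Together with $U$, these variables span all $X(t)$, by (a). ◇

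**Proof of Theorem 4.1(a), (b)** Assume Condition 2.1, and take a pair $(U,V)$ from Theorem 3.1. It has weight functions, and $(U,0)$ has an imaginary exponent. Lemmas 5.4 and 5.5 give (a). Under the assumptions of (b), they also apply to $V$, so that
$$\text{each of $H$ and $G$ contains a nonzero periodic element with a weight function.} \tag{11}$$

Assume (11). By Lemma 5.5, both spectra are discrete, and the variables
$$U_\omega=Z_X\{\omega\}/F_X\{\omega\}^{1/2},\qquad V_\omega=Z_Y\{\omega\}/F_Y\{\omega\}^{1/2}$$
form orthonormal bases of $H$ and $G$. Different frequencies are orthogonal, and $|\langle U_\omega,V_\omega\rangle|=\kappa(\omega)$. After a change of phases, these bases give a singular value expansion of $R$.

A function $u$ is a weight function for $U_\omega$ exactly when $\int_0^Tue_x$ equals $F_X\{\omega\}^{-1/2}$ at $x=\omega$ and zero at the other atoms. The least squared norm of such a function is $1/(F_X\{\omega\}d_X(\omega)^2)$. So (2) equals the series (4), which proves necessity.

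Conversely, let the spectra be discrete and let (4) hold. As the processes are correlated, $\kappa(\omega)>0$ for some $\omega$. Then $d_X(\omega)$ and $d_Y(\omega)$ are positive, so (11) holds. Again (2) equals (4), and Condition 2.1 follows. ◇

To pass from one canonical pair to its whole eigenspace we use a perturbation lemma. Let $R$ be compact and $\rho=\rho_k(T)>0$. Call $T$ *regular for* $k$ if, along some sequence $h\downarrow0$,
$$\{j:\rho_j(T-h)=\rho_k(T-h)\}=\{j:\rho_j(T)=\rho_k(T)\}.$$
If $\rho$ is simple, then $T$ is regular, because $|\rho_j(T)-\rho_j(T-h)|\le\eta_h$ for all $j$. In general only countably many $T$ fail to be regular. Indeed, there are countably many finite index sets, and a subset of $\mathbb R$ has at most countably many points that are isolated from the left.

**Lemma 5.6** *Along such a sequence, for both signs and uniformly over unit vectors $z\in N$,*
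$$\rho_k(T)-\rho_k(T-h)=(\rho+o(1))\,\|D^\pm z\|^2 .$$

*Proof.* Put $y=P^\pm z$, $d=D^\pm z$ and $\tilde\rho=\rho_k(T-h)$. Then $(C^\pm-\rho)y=-P^\pm Cd$. By regularity, the spectrum of $C^\pm$ other than $\tilde\rho$ stays a fixed distance from $\rho$. So the component $y^\perp$ of $y$ orthogonal to the $\tilde\rho$-eigenspace has norm $O(\eta_h\|d\|)$. Taking the inner product with $y=z-d$ gives
$$(\tilde\rho-\rho)\|y-y^\perp\|^2+O(\eta_h^2\|d\|^2)=-\rho\|d\|^2+O(\eta_h\|d\|^2).$$
Since $\|y-y^\perp\|\to1$, the result follows. ◇

**Proof of Theorem 4.3(a)** Let $T$ be regular for $k$, and suppose that a pair $(U,V)$ belonging to $\rho_k(T)$ has weight functions. By Lemma 5.1, $\|D^+(U,V)\|=o(h)$. By Lemma 5.6, $\delta_h=o(h)$ along a sequence. Lemma 5.2 provides a basis of $N$ with imaginary exponents.

For each basis vector $f$ and any $g$, the left side of (10) is $o(h)$ along the sequence. So every basis vector is periodic. By Lemma 5.5(a), applied to $U$ and $V$, both spectra are discrete, contrary to assumption. ◇

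**Proof of Theorems 4.3(b), 4.4 and 4.1(c)** For rational $\lambda>0$, let $K_\lambda(T)$ be the squared norm of the vector $g\in\operatorname{ran}P$ with profile $(e^{-\lambda t},0)$ on $(0,T)$, when this vector exists. By projection, the domain of $K_\lambda$ is an interval, possibly empty, and $K_\lambda$ is nondecreasing. By (7),
$$\|D^+g\|^2=K_\lambda(T)-K_\lambda(T-h),\qquad\|D^-g\|^2=K_\lambda(T)-e^{-2\lambda h}K_\lambda(T-h).$$
The same applies to the profile $(0,e^{-\lambda t})$.

The set of $T$ satisfying (1) is also an interval, and monotone functions are differentiable almost everywhere. Together with (5), this shows that almost every $T$ in this interval has the following properties:

(i) $\eta_h=O(\sqrt h)$;

(ii) $\|D^\pm g\|=O(\sqrt h)$ for every $g$ with a positive rational exponent;

(iii) whenever $\rho_k(T)>0$, $T$ is regular for $k$ and $\rho_k'(T)$ exists.

Fix such a $T$, and suppose that $\rho_k(T)>0$ and $\rho_k'(T)=0$. By Lemma 5.6, $\delta_h=o(\sqrt h)$ along a sequence. By (i), Lemma 5.2 applies. By (ii), relation (10) cannot hold for any of the basis vectors. Hence $N$ has a basis of periodic vectors.

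The components of such a vector are correlated multiples of $Z_X\{\omega\}$ and $Z_Y\{\omega\}$, so $F_{XY}\{\omega\}\ne0$. This proves Theorem 4.4.

If a pair belonging to $\rho_k(T)$ has weight functions, Lemmas 5.1 and 5.6 give $\rho_k'(T)=0$. Then $N$ has a periodic basis, and Lemma 5.5(a) shows that both spectra are discrete. This proves Theorem 4.3(b).

If Condition 2.1 holds, the periodic basis vectors themselves have weight functions, so (11) holds. The rest of the proof of Theorem 4.1(b) did not use (3). This proves Theorem 4.1(c). ◇

**Proof of Theorem 4.2** We work on $[-\pi,\pi]$. The main task is to construct a positive spectral density whose covariance operator maps some $u\in L_2$ to a nonzero constant.

*Step 1: masses.* The numbers $\varepsilon_n=(2^{-n}/\psi(2^{-n}))^{1/2}$, $n\ge0$, are summable by assumption. So are
$$\sigma_n=\sum_{l\ge0}2^{-|n-l|/4}\varepsilon_l\ \ge\ \varepsilon_n .$$
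Put $c_0=1$ and $c_{\pm j}=4^{-n}\sigma_n^{-2}$ for $2^n\le j<2^{n+1}$. The block sums $m_n=2^{-n}\sigma_n^{-2}$ satisfy $m_n\le\psi(2^{-n})$ and $2^{-3/2}\le m_{n+1}/m_n\le2^{-1/2}$. Thus $\sum c_j<\infty$. Summing geometric series gives, for $2^{-n}\le h<2^{1-n}\le1$,
$$\sum_jc_j\min(1,j^2h^2)=O(m_n)=O(\psi(h)). \tag{12}$$
Put $b_0=0$ and $b_j=j^{-2}c_j^{-1/2}$ for $j\ge1$. Then $\sum b_j\le\sum\sigma_n<\infty$.

*Step 2: the weight function.* For $j\ge0$, let
$$a_{\pm j}=(1+j)^{-3/4}+b_j^{1/2}+b_{j+1}^{1/2}.$$
This sequence is square summable. So $u(t)=\frac12\sum_j(-1)^ja_je^{-ijt}$ is a real, even element of $L_2[-\pi,\pi]$, and
$$\Phi(z)=\int_{-\pi}^\pi u(t)e^{izt}dt=\sin(\pi z)M(z),\qquad M(z)=\sum_{j\in\mathbb Z}\frac{a_j}{z-j}.$$
For $z=x+iy$,
$$|M(z)|\ge|\operatorname{Im}M(z)|=|y|\sum_j\frac{a_j}{|z-j|^2}. \tag{13}$$
Hence $M$ has only real zeros. It is odd and decreases from $+\infty$ to $-\infty$ between consecutive integers. Also $\Phi(j)=(-1)^j\pi a_j\ne0$. The zeros of $B(z)=z\Phi(z)$ are therefore simple, and they are $x_0=0$, one point $x_j\in(j-1,j)$ for each $j\ge1$, and $x_{-j}=-x_j$.

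Let $d\le1/2$ be the distance from $x_j$, $j\ge1$, to the nearest integer. Then $|\sin\pi x_j|\ge2d$ and $|M'(x_j)|\ge b_j^{1/2}/d^2$, so $|B'(x_j)|\ge4x_jb_j^{1/2}$. Define $\tau_j=1/(c_jB'(x_j)^2)$ for $j\in\mathbb Z$. Since $c_j=j^{-4}b_j^{-2}$ for $j\ge1$,
$$\sum_{j\ge1}\frac{\tau_j}{x_j^2}\le\sum_{j\ge1}\frac{j^4b_j}{16x_j^4}<\infty. \tag{14}$$

*Step 3: interpolation.* On the boundary of the square with vertices $n(\pm1\pm i)$, where $n$ is a positive integer,
$$|B(z)|\ge c\,n^{1/4}e^{\pi|y|}$$
for a constant $c>0$. For $|y|\ge1$, this follows by keeping the terms with $|j-x|\le|y|$ in (13). For $|y|<1$ and $x=\pm n$, keep the term $j=x$ and use $|\sin\pi z|\ge\pi|y|$. Integrating $e^{izt}/(B(z)(z-\omega))$ over these contours gives
$$e^{i\omega t}=\sum_je^{ix_jt}L_j(\omega),\qquad L_j(\omega)=\frac{B(\omega)}{B'(x_j)(\omega-x_j)},\qquad|t|\le\pi, \tag{15}$$
with symmetric summation.

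*Step 4: the spectral density.* By (14), the series
$$Q(z)=-\frac{\tau_0}z+\sum_{j\ge1}\tau_j\left(\frac1{x_j-z}+\frac1{-x_j-z}\right)$$
defines a meromorphic function. It is odd, real on the real axis, and has positive imaginary part in the upper half-plane. Put
$$p(\omega)=\frac1{\pi B(\omega)^2(1+Q(\omega)^2)} .$$
The entire functions $B$ and $BQ$ have no common zero, so $p$ is even, continuous and positive.

The function $\Psi=-1/(Q+i)$ is bounded in the upper half-plane, has positive imaginary part there, and is analytic across $\mathbb R$. On $\mathbb R$, $\operatorname{Im}\Psi=\pi B^2p$. Also $\Psi(x_j)=0$ and $\Psi'(x_j)=1/\tau_j$. In (A1) of the Appendix, let the two arguments tend vertically to $x_j$ and $x_l$. Dominated convergence gives
$$\int\frac{B(\omega)^2p(\omega)}{(\omega-x_j)(\omega-x_l)}\,d\omega=\begin{cases}1/\tau_j,&j=l,\\0,&j\ne l.\end{cases}$$
So the $L_j$ are orthogonal in $L_2(p)$, with squared norms $c_j$. The series (15) therefore also converges in $L_2(p)$. Taking $t=0$ shows that $p$ is integrable, and taking inner products gives
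$$r(t):=\int e^{i\omega t}p(\omega)\,d\omega=\sum_jc_je^{ix_jt},\qquad|t|\le2\pi .$$
By (12), a process with covariance $r$ has modulus $O(\psi)$. Since $\Phi(x_j)=0$ for $j\ne0$,
$$\int_{-\pi}^\pi r(t-s)u(s)\,ds=\Phi(0)=\pi a_0,\qquad|t|\le\pi. \tag{16}$$

*Step 5: the pair.* Both $\Phi$ and $\Phi'$ are bounded on $\mathbb R$. Hence $B(\omega)$ and $B(\omega)/(\omega-x_j)$ are $O(1+|\omega|)$, uniformly in $j$. Split the series for $BQ$ according to whether $x_j\le2|\omega|+1$, and use (14). This gives $BQ=O((1+|\omega|)^3)$, so $p(\omega)\ge c'(1+|\omega|)^{-6}$ for some $c'>0$.

Take $\chi$ as in Example 4.7. Its Fourier transform decreases faster than any power. For small $\varepsilon>0$, there is thus a stationary Gaussian pair with marginal spectral densities $p$ and cross-covariance $\varepsilon\chi$.

Put $U=\int_{-\pi}^{\pi} uX/(\pi a_0)$ and $V=\int_{-\pi}^{\pi} uY/(\pi a_0)$. For $s,t\in[-\pi,\pi]$, (16) gives $E[UX(s)]=E[VY(s)]=1$, while $E[X(s)Y(t)]=\varepsilon$. Hence $P_HY(t)=\varepsilon U$ and $P_GX(t)=\varepsilon V$. So $R$ has rank one, and its canonical pair is $(U,V)$ after normalization. This pair has weight functions, so Condition 2.1 holds by (2). By stationarity the same is true on $[0,2\pi]$. ◇

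## Appendix

We have used the following standard facts.

If $C$ is compact and projections $D_h$ tend strongly to zero, then $\|CD_h\|\to0$ and $\|D_hC\|\to0$. The ordered positive eigenvalues of two compact self-adjoint operators, completed by zeros, differ by at most the norm of the difference of the operators.

Let $\Psi$ be bounded and analytic in the upper half-plane, continuous up to $\mathbb R$, and have nonnegative imaginary part. Its Nevanlinna representation gives, for $z,z'$ in that half-plane,
$$\frac{\Psi(z)-\Psi(z')}{z-z'}=\frac1\pi\int\frac{\operatorname{Im}\Psi(\omega)}{(\omega-z)(\omega-z')}\,d\omega, \tag{A1}$$
where the left side means $\Psi'(z)$ if $z=z'$.
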